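\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\proof}{\noindent{\bf Proof. }}
\newcommand{\QED}{\begin{flushright}{\sc Q.E.D.}\end{flushright}}
\newcommand{\F}{{\bf F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\et}{\eta^{\bigstar}}
\newcommand{\eps}{\varepsilon}
\def\Pr{{\bf Pr}}

\title{Singularity of $\{\pm1\}$-matrices and Schl\"afli's bound in odd characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random $n\times n$ sign matrix is singular with probability asymptotic to $n^22^{1-n}$, and the M\"obius invariant $\et_n$ of the arrangement whose chambers are the threshold functions is asymptotic to Schl\"afli's bound $\binom{2^n-1}{n}$. Both statements become stronger when the cube is reduced modulo an odd prime $p$. We find how small $p$ can be taken. For $p\le 2^nn^{-0.95}$, the probability of singularity modulo $p$ is shown to be
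$$\PP_n(p)\sim 1-\prod_{j\ge1}(1-p^{-j})+n^22^{1-n}.$$
For $p=o(2^n)$, we obtain an asymptotic product formula for $\et_n$ of the reduced cube, and we show that no set of $2^n$ points of the same projective space has an asymptotically larger invariant. Within these ranges, the first statement survives exactly when $pn^2/2^n\to\infty$, and the second exactly when $pn/2^n\to\infty$.
\end{abstract}

\section{Introduction.}

\begin{df}
Let $\F$ be a field and let $H$ be a finite subset of the projective space ${\bf P}^n(\F)$. If $H$ spans $\F^{n+1}$, put $\et_n(H)=|\mu(\hat0,\hat1)|$, where $\mu$ is the M\"obius function of the lattice of subspaces spanned by subsets of $H$. Otherwise put $\et_n(H)=0$.
\end{df}

Over any field, $\et_n(H)\le\binom{|H|-1}{n}$. We call this Schl\"afli's bound. The set that concerns us is the cube
$$E_n=\{(1,b_1,\ldots,b_n)\mid b_i\in\{\pm1\}\}.$$
The real hyperplanes orthogonal to its points cut ${\bf R}^{n+1}$ into $P(2,n)$ chambers, one for each threshold function of $n$ variables. Zaslavsky's formula \cite{Zas} and Schl\"afli's count of chambers give
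\begin{equation}\label{sch}
2\,\et_n(E_n)\le P(2,n)\le 2\sum_{i=0}^n\binom{2^n-1}{i}.
\end{equation}
In 1989, Yu.~A.~Zuev \cite{Zue} deduced from A.~M.~Odlyzko's work \cite{Odl} that $\log_2P(2,n)\sim n^2$. In 1995, J.~Kahn, J.~Koml\'os and E.~Szemer\'edi \cite{KKS} determined $P(2,n)$ up to a factor $2^{O(n)}$.

Let $M_n$ be a uniformly random $n\times n$ $\{\pm1\}$-matrix and $\PP_n=\Pr(\det M_n=0)$. The paper \cite{KKS} also gave the first exponential bound for $\PP_n$. After the improvements in \cite{TV} and \cite{BVW}, K.~Tikhomirov \cite{Tik} proved that
\begin{equation}\label{tik}
\PP_n=(1/2+o(1))^n.
\end{equation}

In 2020, A.~A.~Irmatov \cite{Irm} expressed $\et_n$ through combinatorial flags and used it to treat the two problems together. He announced that
\begin{equation}\label{two}
\PP_n\sim (n-1)^22^{1-n},\qquad \et_n(E_n)\sim\binom{2^n-1}{n}.
\end{equation}
By (\ref{sch}), the second relation implies $P(2,n)\sim2\binom{2^n-1}{n}$. The argument of \cite{Irm} has unresolved points (see \cite{Xie}), but both relations are now known. In 2026, X.~Xie \cite{Xie} showed that $n$ random points of $E_n$ typically span no further point of $E_n$, which gives the second. Then X.~Hu, Z.~Song and X.~Wu \cite{HSW} proved the first, in the form
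$$\PP_n=\left(2n(n-1)+O_\eps(n^{1+\eps})\right)2^{-n}.$$

The function $\et_n$ and its flag formula involve nothing but linear dependence, so one may ask over which fields (\ref{two}) holds. For an odd prime $p$, denote by $E_n(p)\subset{\bf P}^n(\F_p)$ the reduction of $E_n$, and put $\PP_n(p)=\Pr(\det M_n\equiv0 \bmod p)$. Then
\begin{equation}\label{mono}
\PP_n\le\PP_n(p),\qquad \et_n(E_n(p))\le\et_n(E_n)
\end{equation}
(see Section 2). Thus in each relation of (\ref{two}) the difficult inequality becomes stronger modulo $p$. We determine how far this strengthening can go.

Put $c_q=\prod_{j\ge1}(1-q^{-j})$. It is classical that $\PP_n(p)\to1-c_p$ for fixed $p$ \cite{CRR,KK}. The method of K.~Maples \cite{Map}, developed further in \cite{NP,NW}, gives
$$\PP_n(p)=1-c_p+O(e^{-cn})$$
for all odd $p$, with a small unspecified $c>0$. This is an asymptotic formula only for $p=o(e^{cn})$. We know of no earlier asymptotics for $\et_n(E_n(p))$.

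Our first result is an upper bound for arbitrary point sets over a finite field. Put
$$S_n(q)=c_q\binom{2^n-1}{n}\prod_{l=1}^n\left(1+\frac{2^n}{l\,q^{\,n+1-l}}\right)^{-1}.$$

\noindent{\bf Theorem 1} {\it Uniformly over prime powers $q\ge3$ and sets $H\subset{\bf P}^n(\F_q)$ of $2^n$ points, $\et_n(H)\le(1+o(1))S_n(q)$.}
\bigskip

Denote by $\mathcal D_n$ the event that two rows or two columns of $M_n$ are equal up to sign. The next two theorems are the main results.
\bigskip

\noindent{\bf Theorem 3} {\it Uniformly over odd primes $p\le2^nn^{-0.95}$,
$$\Pr(\det M_n\equiv0 \bmod p,\ \mathcal D_n\mbox{ fails})\sim1-c_p,\qquad \PP_n(p)\sim1-c_p+n^22^{1-n}.$$
Uniformly over all odd primes, $\PP_n(p)=(1+o(1))(1-c_p)+O(2^{-n+3n^{0.9}})$.}
\bigskip

\noindent{\bf Theorem 4} {\it For odd primes $p=o(2^n)$, we have $\et_n(E_n(p))\sim S_n(p)$.}
\bigskip

So the cube is asymptotically extremal for $\et_n$ in every odd characteristic $p=o(2^n)$. The last assertion of Theorem~3 extends (\ref{tik}) to all odd characteristics.

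It follows that the two relations (\ref{two}) break down at different places (Corollary~\ref{cor}). For fixed $\alpha>0$,
\begin{align}
\PP_n(p)&\sim\left(2+\frac1\alpha\right)n^22^{-n}&&\mbox{if }\ p\sim\alpha\,2^n/n^2,\label{w1}\\
\et_n(E_n(p))&\sim\frac{\alpha}{1+\alpha}\binom{2^n-1}{n}&&\mbox{if }\ p\sim\alpha\,2^n/n.\label{w2}
\end{align}
For $p$ of order $2^nn^{-3/2}$, the reduced cube satisfies the first relation of (\ref{two}) and misses the second by a factor of order $\sqrt n$. Both transitions lie inside the ranges of Theorems 3 and 4. Beyond those ranges we do not prove sharp asymptotics for every prime (see Remark~\ref{rem}).

From \cite{Irm} we take only the flag formula, which we reprove. The results of \cite{Tik,Xie,HSW} are not used, so with (\ref{mono}) our arguments also give another proof of (\ref{two}). Section~3 follows the plan of Tikhomirov's inversion of randomness and random rounding \cite{Tik}. Modulo a large prime the rounding costs an extra factor $n^{n/2}$. To recover it we apply the Cauchy--Davenport theorem to level sets, an idea going back to G.~Hal\'asz \cite{Hal}. The last factor $2^{o(n)}$ is removed in Section~4 by averaging over the hyperplanes through a fixed subspace. This is a higher moment form of the familiar second moment bound for incidences in a finite geometry (see \cite{Alo}). Moments of growing order are also used, in a different way, in \cite{HSW}.

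All limits are taken as $n\to\infty$, and $n$ is assumed to be large. The prime $p$ may depend on $n$, and implied constants are absolute. We write $\E[Y;\mathcal A]$ for the expectation of $Y$ times the indicator of $\mathcal A$.

\section{Function $\et$ over a finite field and its upper bound.}

Let $H$ be a set of $T$ projective points spanning $\F^r$, where $r=n+1$. For a linearly independent sequence $x_1,x_2,\ldots$ in $H$, put
$$f_l=|H\cap{\rm span}(x_1,\ldots,x_l)|,\qquad f_0=0.$$
These numbers form the combinatorial flag of the sequence. The following lemma is Theorem~3 of \cite{Irm} for the uniform distribution.

\begin{lm}\label{flag}
We have $\et_n(H)=\sum 1/(f_1f_2\cdots f_r)$, where the sum is over the ordered bases $(x_1,\ldots,x_r)$ contained in $H$.
\end{lm}

\proof Fix a linear order on $H$. By the broken circuit theorem of Whitney and Rota (see \cite{Bjo}), $\et_n(H)$ is the number of ordered bases in which, for every $l$, the point $x_l$ is the least element of $H\cap{\rm span}(x_1,\ldots,x_l)$. For a uniformly random order, a given ordered basis has this property with probability $1/(f_1\cdots f_r)$.
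\QED

Vectors of $E_n$ that are independent modulo $p$ are independent over ${\bf R}$, and a point of $E_n$ in their real span lies in their span modulo $p$. Hence Lemma~\ref{flag} gives the second inequality of (\ref{mono}). The first is clear.

\begin{thm}\label{upper}
Uniformly over prime powers $q\ge3$ and sets $H\subset{\bf P}^n(\F_q)$ of $2^n$ points,
$$\et_n(H)\le(1+o(1))S_n(q).$$
\end{thm}

\proof We may assume that $H$ spans. Put $T=2^n$ and $\lambda_l=Tq^{l-r}$, so that
\begin{equation}\label{Sform}
S_n(q)\sim c_q\prod_{l=1}^n\frac{T}{l+\lambda_l}.
\end{equation}
Define
$$\tau_i=\lambda_i-\lambda_{i-1},\qquad\sigma_i=\max(1,\tau_i),\qquad m_l=\sigma_1+\cdots+\sigma_l,$$
$$\theta_i=\sigma_i\left(\sum_{l=i}^r\frac1{m_l}+\frac1{(q-1)m_r}\right).$$
Since $\lambda_1\le1$, we have $m_l\ge\max(l,\lambda_l)$. Therefore, if $\tau_i\ge1$, then $\theta_i\le\tau_i\sum_{l=i}^\infty\lambda_l^{-1}=1$.

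Take an ordered basis and put $s_i=f_i-f_{i-1}\ge1$. The weighted inequality of arithmetic and geometric means gives $f_l/m_l\ge\prod_{i\le l}(s_i/\sigma_i)^{\sigma_i/m_l}$. As $m_r\ge T=f_r$, we obtain
\begin{equation}\label{amgm}
\prod_{l=1}^r\frac{m_l}{f_l}\le\left(\frac{m_r}{f_r}\right)^{1/(q-1)}\prod_{l=1}^r\frac{m_l}{f_l}\le\prod_{i=1}^r\left(\frac{\sigma_i}{s_i}\right)^{\theta_i}.
\end{equation}
Fix $x_1,\ldots,x_{i-1}$. The candidates for $x_i$ fall into at most $(q^{r-i+1}-1)/(q-1)$ classes according to ${\rm span}(x_1,\ldots,x_i)$, and $s_i$ is the size of the class of $x_i$. Hence $\sum_{x_i}\tau_i/s_i\le T(1-q^{i-1-r})$. If $\tau_i\ge1$, H\"older's inequality gives
$$\sum_{x_i}(\sigma_i/s_i)^{\theta_i}\le T(1-q^{i-1-r})^{\theta_i}.$$
If $\tau_i<1$, the same sum is at most $T$. Summing (\ref{amgm}) over $x_r,\ldots,x_1$ in turn, we get from Lemma~\ref{flag}
\begin{equation}\label{ub}
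\et_n(H)\le\prod_{l=1}^n\frac T{m_l}\prod_{i\le r:\ \tau_i\ge1}(1-q^{i-1-r})^{\theta_i}.
\end{equation}

For fixed $q$ and fixed $r-i$ we have $\tau_i\to\infty$ and $\theta_i\to1$. So the second product in (\ref{ub}) is at most $(1+o(1))c_q$ for each fixed $q$. This is uniform in $q$, because the product never exceeds $1$ and $c_q\to1$ as $q\to\infty$.

For the first product, note that
$$l+\lambda_l-m_l=\lambda_0+\sum_{i=1}^l\min(1,\tau_i)\le\sum_{i=0}^l\sqrt{\lambda_i}\le3\sqrt{\lambda_l}.$$
Thus $\log((l+\lambda_l)/m_l)\le3\sqrt{\lambda_l}/\max(l,\lambda_l)$. For $l\le n/4$ this is exponentially small, since $\lambda_l\le2^n3^{-3n/4}$. For $l>n/4$ it is at most $3\min(4\lambda_l^{1/2}/n,\lambda_l^{-1/2})$, and these terms have sum $O(n^{-1/2})$ because $\lambda_l$ grows geometrically. Comparing (\ref{ub}) with (\ref{Sform}) finishes the proof.
\QED

\section{Kernel vectors of a random $\{\pm1\}$-matrix modulo $p$.}

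In this section $p$ is any odd prime, and $X$ is a uniformly random sign vector of the appropriate length. For $v\in\F_p^n$ put $\rho(v)=\Pr(\langle v,X\rangle=0)$. We use the parameters
$$b=\lceil n^{0.9}\rceil,\qquad p_*=p_*(n)=2^{n-3b},\qquad R=n^{0.11},\qquad K=e^R.$$
Note that $K^b\ge\exp(n^{1.01})$.

\begin{df}
If $p\le p_*$, a vector $v\in\F_p^n$ is called balanced when $|p\rho(v)-1|\le1/K$. If $p>p_*$, it is called balanced when $\rho(v)\le200/p_*$.
\end{df}

Our aim is to show that kernel vectors of large support are balanced, except with superexponentially small probability.

We identify the additive group of $\F_p$ with the subgroup of order $p$ of the circle ${\bf T}={\bf R}/{\bf Z}$. For $y\in{\bf T}$, let $|y|$ be its distance from $0$. For $w\in\F_p^n$ put
$$\|w\|=\Big(\sum_{i=1}^{n-b}|w_i|^2\Big)^{1/2}.$$
This quantity ignores the last $b$ coordinates and satisfies the triangle inequality.

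\begin{lm}\label{tree}
Let $\phi:\F_p\to[0,\infty)$ have mean value $\bar\phi$. Let $1\le r\le s$ be integers, and let $z>0$ satisfy $z\ge2^{r-s}\max\phi$. Then the proportion of $w\in\F_p^s$ with $\E_X\phi(\langle w,X\rangle)\ge z$ is at most $(2\bar\phi/z)^r$.
\end{lm}

\proof Put $\Phi(w)=2^{-rs}\sum\prod_{i=1}^r\phi(\langle w,x_i\rangle)$, summing over the $r$-tuples of sign vectors that are linearly independent in $\F_p^s$. For such a tuple and uniform $w$, the values $\langle w,x_i\rangle$ are independent and uniform. So the mean of $\Phi$ is at most $\bar\phi^{\,r}$.

A subspace of dimension $d$ projects injectively onto some $d$ coordinates, so it contains at most $2^d$ sign vectors \cite{Odl}. Hence a subspace of dimension less than $r$ contributes at most $z/2$ to $\E_X\phi(\langle w,X\rangle)$. If this expectation is at least $z$, then choosing the $x_i$ one at a time shows that $\Phi(w)\ge(z/2)^r$. Apply Markov's inequality.
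\QED

For an integer $D$ with $1\le D\le\min(p,p_*)$, consider the Fej\'er kernel
$$\psi_D(y)=\sum_{|k|<D}\Big(1-\frac{|k|}D\Big)e^{2\pi iky}=\frac1D\Big(\frac{\sin\pi Dy}{\sin\pi y}\Big)^2.$$
We have $0\le\psi_D\le D$, and $\psi_D(y)\ge4D/\pi^2$ for $|y|\le1/(2D)$. Denote by $\Omega_D$ the set of $w\in\F_p^n$ such that
$$\|2kw\|\ge R\ \mbox{ for all }0<k<D,\qquad\mbox{and}\qquad|\E_X\psi_D(\langle w,X\rangle)-1|>1/K.$$

\begin{lm}\label{flat}
We have $|\Omega_D|\le p^nK^{-b/3}$.
\end{lm}

\proof Let $w$ be uniform in $\F_p^n$. Split $I=\{1,\ldots,n-b\}$ into blocks $B_1,\ldots,B_h$ of size at most $b$, with $h\le n^{0.1}$. For $S\in\{I,I\setminus B_1,\ldots,I\setminus B_h\}$ put
$$g_S(y)=\E_X\psi_D\Big(y+\sum_{i\in S}w_iX_i\Big),\qquad y\in{\bf T}.$$
This is a nonnegative trigonometric polynomial with integral $1$ and coefficients
$$\hat g_S(k)=\Big(1-\frac{|k|}D\Big)\prod_{i\in S}\cos2\pi kw_i,\qquad|k|<D.$$

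For fixed $y$, the function $\psi_D(y+\cdot)$ has mean $1$ on $\F_p$ and is at most $2^{n-3b}$. Since $|S|\ge n-2b$, Lemma~\ref{tree} with $r=b$ gives $\Pr(g_S(y)\ge K/2)\le(4/K)^b$. By Bernstein's inequality $|g_S'|\le2\pi D\max g_S$, so $\max g_S$ is at most twice the maximum over $8D$ equally spaced points. Thus, except with probability $8D(h+1)(4/K)^b\le K^{-b/2}$, all the functions $g_S$ are bounded by $K$. In that case $\sum_k|\hat g_S(k)|^2=\int g_S^2\le K$.

Fix $(w_i)_{i\in I}$ for which these bounds hold and $\|2kw\|\ge R$ for $0<k<D$. For each $k$ with $0<|k|<D$, some block $B$ has $\sum_{i\in B}|2kw_i|^2\ge R^2/h\ge n^{0.12}$. Since $|\cos2\pi y|\le e^{-|2y|^2}$, this gives $|\hat g_I(k)|\le e^{-n^{0.12}}|\hat g_{I\setminus B}(k)|$. Therefore
$$\sum_{k\ne0}|\hat g_I(k)|^2\le hKe^{-2n^{0.12}}.$$
Each residue class modulo $p$ contains at most two integers $k$ with $|k|<D$. So the mean of $\phi=|g_I-1|$ on $\F_p$ is at most $\sqrt{2hK}\,e^{-n^{0.12}}\le K^{-2}$. Also $\phi\le K$, and
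$$|\E_X\psi_D(\langle w,X\rangle)-1|\le\E_X\phi\Big(\sum_{i>n-b}w_iX_i\Big).$$
Apply Lemma~\ref{tree} to the last $b$ coordinates, with $r=\lceil b/2\rceil$ and $z=1/K$. The right side exceeds $1/K$ with probability at most $(2/K)^{b/2}$. Finally, $K^{-b/2}+(2/K)^{b/2}\le K^{-b/3}$.
\QED

For $0<\ell<1/2$ put $Q=\{y\in\F_p\mid|y|\le\ell\}$. Then $|Q|\ge\max(1,\ell p)$. By an {\it $\ell$-perturbation} of $v$ we mean the random vector $w=tv+\xi$, where $t\in\F_p$ and $\xi\in Q^n$ are independent and uniform. In the rest of this section $A$ is a uniformly random $(n-j)\times n$ sign matrix over $\F_p$, where $1\le j<n$.

\begin{lm}\label{transfer}
Let $1/p\le\rho\le1$ and $0<\ell\le\rho/\sqrt n$. Let $V,\Omega\subset\F_p^n$. Suppose that every $v\in V$ has $\rho(v)\le2\rho$, and that its $\ell$-perturbation lies in $\Omega$ with probability at least $3/4$. Then
$$\Pr(V\cap\ker A\ne\emptyset)\le2\,|\Omega|\,|Q|^{-n}(24\rho\log n)^{n-j}.$$
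\end{lm}

\proof Put $\delta=\rho\log n$ and $\sigma(w)=\Pr(|\langle w,X\rangle|\le\delta)$. Call $w\in\Omega$ a witness for $A$ if $\sigma(w)\le24\delta$ and $|\langle w,x\rangle|\le\delta$ for every row $x$ of $A$. The expected number of witnesses is at most $|\Omega|(24\delta)^{n-j}$.

Now fix $A$ and $v\in V\cap\ker A$, and let $w=tv+\xi$. If $\langle v,x\rangle\ne0$, then $\langle w,x\rangle$ is uniform in $\F_p$. Hence $\E\sigma(w)\le2\rho+2\delta+1/p\le3\delta$, and $\sigma(w)\le24\delta$ with probability at least $7/8$. For a row $x$ we have $\langle w,x\rangle=\langle\xi,x\rangle$. By Hoeffding's inequality,
$$\Pr(|\langle\xi,x\rangle|>\delta)\le2e^{-\delta^2/(2n\ell^2)}\le2e^{-(\log n)^2/2}.$$
So $w$ is a witness with probability at least $1/2$. It takes each value with probability at most $|Q|^{-n}$, so $A$ has at least $|Q|^n/2$ witnesses. Apply Markov's inequality.
\QED

\begin{thm}\label{kernel}
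The probability that $\ker A$ contains an unbalanced vector with at least $2b$ nonzero coordinates is at most $\min(p,2^n)^j\,n^{-0.003n}$.
\end{thm}

\proof All vectors $v$ below have at least $2b$ nonzero coordinates, and hence at least $b$ among the first $n-b$. Put $\rho_0=200/\min(p,p_*)$.

\medskip
{\it Case 1: $\rho(v)\le\rho_0$.} Such a vector can be unbalanced only if $p\le p_*$. On $\F_p$ the function $\psi_p$ is $p$ times the indicator of $0$. So an unbalanced $v$ either lies in $\Omega_p$ or has a nonzero multiple $w$ with $\|w\|<R$.

The second possibility requires $p>n^{0.34}$, because $\|w\|\ge\sqrt b/p$. It also forces $|w_i|\le n^{-0.3}$ for all but $b+R^2n^{0.6}\le2b$ indices $i$. So it occurs for at most $p\cdot2^np^n(3n^{-0.3})^{n-2b}$ vectors $v$. By Lemma~\ref{flat}, there are at most $p^nn^{-n/4}$ unbalanced vectors in all. Their contribution is at most
$$p^nn^{-n/4}(200/p)^{n-j}\le p^jn^{-n/5}.$$

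Each remaining vector satisfies $\rho<\rho(v)\le2\rho$ for one of at most $n$ values $\rho=2^i\rho_0<1$, $i\ge0$. Fix such a $\rho$ and put
$$B=B(v)=\{t\in\F_p\mid\|tv\|\le2R\}.$$

{\it Case 2: $|B|\le\rho p/100$.} Take $D=\lceil5/\rho\rceil\le6/\rho\le\min(p,p_*)$ and $\ell=\rho/(12n)$, and let $w=tv+\xi$ be the $\ell$-perturbation. If $\langle v,x\rangle=0$, then $|\langle w,x\rangle|\le n\ell\le1/(2D)$. Hence
$$\E_X\psi_D(\langle w,X\rangle)\ge4D\rho/\pi^2>2.$$
For $0<k<D$, the element $2kt$ is uniform in $\F_p$, and $\|2k\xi\|\le1$. With probability at least $1-D|B|/p\ge0.94$, none of the elements $2kt$ lies in $B$, and then $w\in\Omega_D$. By Lemmas \ref{flat} and \ref{transfer}, this case contributes at most
$$2K^{-b/3}\ell^{-n}(24\rho\log n)^{n-j}\le\rho^{-j}n^{-n}.$$

{\it Case 3: $|B|>\rho p/100$.} Then $|B|>2$. Put $u=\lceil n^{0.12}\rceil$ and let $B'$ be the sumset of $u$ copies of $B$. On $B'$ we have $\|tv\|\le2uR$, while the mean of $\|tv\|^2$ over $t\in\F_p$ is at least $b(1-p^{-2})/12>(2uR)^2$. Thus $B'\ne\F_p$. The Cauchy--Davenport inequality $|U+U'|\ge\min(p,|U|+|U'|-1)$ now gives
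$$|B'|\ge u(|B|-1)\ge u\rho p/200.$$

Put $D'=\lceil200u/\rho\rceil$ and take any $t\in\F_p$. The sets $kt-B'$, $0\le k<D'$, have total size at least $u^2p$, so at least $u^2$ of them share a point. For any two of the corresponding indices, $\|(k-k')tv\|\le4uR$. The smallest and the largest positive differences $k_1,k_2$ of these indices satisfy
\begin{equation}\label{k12}
k_1\ge1,\qquad(u^2-1)k_1\le k_2<D'.
\end{equation}
Take $\ell=\rho/\sqrt n$. Then $\|k_i\xi\|\le D'\rho\le uR$. So the $\ell$-perturbation of $v$ always lies in the set $\Omega$ of those $w$ for which $\|k_1w\|,\|k_2w\|\le5uR$ for some pair (\ref{k12}).

We estimate $|\Omega|$. Fix $k_1,k_2$, put $a=n^{-0.265}$, and let
$$Y=\{y\in\F_p\mid|k_1y|\le a,\ |k_2y|\le a\}.$$
All but $b+2(5uR/a)^2=O(n^{0.99})$ coordinates of $w$ lie in $Y$. The first condition defines $k_1$ arcs of length $2a/k_1$ in ${\bf T}$. Each of them meets at most $2ak_2/k_1+2$ of the arcs of length $2a/k_2$ defined by the second condition. Hence
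$$|Y|\le(2ak_2+2k_1)\Big(1+\frac{2ap}{k_2}\Big)=2\Big(a+\frac{k_1}{k_2}\Big)(k_2+2ap),$$
$$\frac{|Y|}{|Q|}\le2\Big(a+\frac1{u^2-1}\Big)\Big(D'+\frac{2a}\ell\Big)=O\Big(n^{-0.24}\cdot\frac{n^{0.235}}\rho\Big)=O\Big(\frac{n^{-0.005}}\rho\Big).$$
For each exceptional coordinate we use $p/|Q|\le\sqrt n/\rho$. There are $e^{O(n)}$ choices of $k_1,k_2$ and of the exceptional set. Therefore
$$|\Omega|\,|Q|^{-n}\le\rho^{-n}n^{-(0.005-o(1))n}.$$
By Lemma~\ref{transfer}, this case contributes at most $\rho^{-j}n^{-0.004n}$.

Since $1/\rho\le\min(p,2^n)$, summing over the cases and over $\rho$ proves the theorem.
\QED

\section{Combinatorial flags of random $\{\pm1\}$-vectors.}

We continue to work in dimension $n$. From now on
$$E=E_{n-1}(p),\qquad T=|E|=2^{n-1},\qquad\lambda_l=Tp^{l-n},\qquad\gamma=0.8^n.$$
Let $X_1,\ldots,X_n$ be the rows of $M_n$. As projective points, they are independent and uniform in $E$. Let $W_l$ be the span of $X_1,\ldots,X_l$ over $\F_p$, let $f_l=|E\cap W_l|$, and let $\I_l$ be the event that $\dim W_l=l$.

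A {\it circuit} is a minimal linearly dependent family. Denote by $\pi(k,m)$ the probability that $k$ independent random sign vectors form a circuit in $\F_p^m$. If they do, then some $k-1$ of the $m$ coordinates determine the coefficient vector $v\in(\F_p\setminus0)^k$ of the relation up to a scalar. Given these coordinates, each other coordinate satisfies the relation independently with probability $\rho(v)$. This observation, taken from \cite{KKS}, underlies the next two lemmas.

\begin{lm}\label{sparse}
For $0.999n\le m\le n$, we have $\sum_{3\le k\le n/1000}\binom nk\pi(k,m)\le0.39^n$.
\end{lm}

\proof Let $v_1,v_2,v_3$ be nonzero. Sign patterns differing in one place give different values of $\pm v_1\pm v_2\pm v_3$. So four patterns can give the same value only if they form a parity class. This would force $v_1+v_2=v_1+v_3=v_2+v_3=0$, which is impossible for odd $p$. Hence $\rho(v)\le3/8$ whenever $v$ has at least three nonzero coordinates, and $\pi(k,m)\le\binom m{k-1}(3/8)^{m-k+1}$. All binomial coefficients involved are at most $e^{0.008n}$. So the sum is at most $ne^{0.016n}(3/8)^{0.998n}\le0.39^n$.
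\QED

The next lemma is a counterpart modulo $p$ of Theorem~7 of \cite{Xie}.

\begin{lm}\label{mean}
For $1\le l\le n-2$, we have $\E[f_l-l;\I_l]\le(1+n^{-2})\lambda_l+\gamma$.
\end{lm}

\proof The left side divided by $T$ is the probability that $\I_l$ holds and $X_{l+1}$ is a point of $W_l$ other than $X_1,\ldots,X_l$. In that case $X_{l+1}$ lies in a circuit of size at least $3$. So this probability is at most
$$\sum_{k=3}^{l+1}\binom l{k-1}\pi(k,n).$$
The terms with $k\le n/1000$ contribute at most $0.39^n$. For $n/1000<k\le n-1$, we distinguish circuits by their coefficient vector $v\in\F_p^k$.

Apply Theorem~\ref{kernel} in dimension $k$, with $j=1$, to each set of $k-1$ coordinates. The probability of a circuit with unbalanced $v$ is at most $2^n2^kk^{-0.003k}\le16^{-n}$. Such circuits contribute at most $8^{-n}$ in total.

If $v$ is balanced and $p\le p_*(k)$, then $\rho(v)^n\le(1+n^{-2})p^{-n}$. Up to scalars there are at most $(p-1)^{k-1}$ choices of $v$. Since $\sum_k\binom l{k-1}(p-1)^{k-1}\le p^l$, these circuits contribute at most $(1+n^{-2})p^{l-n}$.

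If $v$ is balanced and $p>p_*(k)$, then $\rho(v)\le2^{-0.9k}$. Put $s=n-k+1\ge2$, so that $ks\ge2(n-1)$. The contribution for this $k$ is at most
$$\binom l{k-1}\binom n{k-1}2^{-0.9ks}\le n^{2s}2^{-0.9ks}\le2^{-0.8ks}\le2^{-1.6(n-1)}.$$
Add these bounds and multiply by $T$.
\QED

Since $\Pr(\I_l\setminus\I_{l+1})=\E[f_l;\I_l]/T$, Lemma~\ref{mean} gives
\begin{equation}\label{indep}
1-\Pr(\I_l)\le3p^{l-1-n}+n^2/T,\qquad l\le n-1.
\end{equation}

At the top of the flag we need concentration as well as a bound on the mean. First let $p\le p_*$. Let $d$ be the least integer such that $d\ge2$ and $p^d\ge n^3$, and put $L=n-d$.

\begin{lm}\label{top}
Let $p\le p_*$. There is an event $\G\subset\I_L$, determined by $X_1,\ldots,X_L$, with $\Pr(\G)=1-O(n^{-3}/p)$, on which
\begin{equation}\label{cond}
\Pr(\I_n\mid X_1,\ldots,X_L)=c_p+O(n^{-3}/p).
\end{equation}
On $\G\cap\I_n$ we have $f_l\le(1+2n^3/K)\lambda_l$ for $L<l<n$.
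\end{lm}

\proof Let $\G$ be the event that $\I_L$ holds and all nonzero vectors of $W_L^\perp$ are balanced. Note that $2^d\le2n^3$ and $p^d\le n^3p^2$. A nonzero vector of $W_L^\perp$ with fewer than $2b$ nonzero coordinates yields a circuit of fewer than $2b$ columns in the first $L$ rows. By Lemma~\ref{sparse}, this has probability at most $n^22^{-L}+0.39^n$. The other vectors are covered by Theorem~\ref{kernel} with $j=d$. Together with (\ref{indep}) and $p\le2^{n-3b}$, this gives the estimate for $\Pr(\G)$.

Assume that $\G$ holds. Let $W\supset W_L$ be a subspace of codimension $j$, and put $\beta=|E\cap W|/T$. The mean of $\rho(v)$ over $v\in W^\perp$ equals $\beta+(1-\beta)/p$. Since all nonzero $v\in W^\perp$ are balanced, this mean differs from $p^{-j}+(1-p^{-j})/p$ by at most $1/(pK)$. Hence
$$|\beta-p^{-j}|\le2/(pK).$$
For $1\le j<d$ we have $p^{j-1}\le n^3$, which gives the bound on $f_l$. Exposing the last $d$ rows one at a time, we see that the left side of (\ref{cond}) lies between the two products $\prod_{j=1}^d(1-p^{-j}\pm2/(pK))$. Both equal $c_p+O(n^{-3}/p)$.
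\QED

Now let $p>p_*$. Then $\lambda_l\le\gamma$ for $l\le n-2$, so
\begin{equation}\label{clean}
\E[f_l-l;\I_l]\le3\gamma\quad(l\le n-2),\qquad\Pr(\I_{n-1})=1-O(\gamma).
\end{equation}
Thus only the hyperplane $W_{n-1}$ is likely to contain further points of $E$. Put
$$\nu=f_{n-1}-(n-1),\qquad\lambda=\lambda_{n-1}=T/p.$$

\begin{lm}\label{pencil}
Fix $0<\eps\le1$. Let $p>p_*$, and let $k$ be even with $2\le k\le\min(\lambda,n^{0.95})$. Then for $n\ge n_0(\eps)$,
$$\Pr\big(\I_{n-1},\ |\nu+k-\lambda|\ge\eps\lambda\big)\le4\Big(\frac{4k}{\eps^2\lambda}\Big)^{k/2}+0.9^n.$$
\end{lm}

\proof Call a sequence of points of $E$ {\it clean} if it is linearly independent and its span contains no other point of $E$. By (\ref{clean}), for $l\le n-2$ the sequence $X_1,\ldots,X_l$ is clean with probability $1-O(\gamma)$.

Put $s=n-1-k$, and condition on the event that $X_1,\ldots,X_s$ is clean. Choose $\Pi$ uniformly among the $(p^{k+1}-1)/(p-1)\le2p^k$ hyperplanes containing $W_s$, and put $N=|E\cap\Pi|-s$. For $0\le j\le k$, let $I_j$ be the number of sequences $y_1,\ldots,y_j$ in $E\cap\Pi$ for which $X_1,\ldots,X_s,y_1,\ldots,y_j$ is linearly independent. Let $J_j$ count those among them for which it is not clean. Put
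$$a_j=I_j/\lambda^j,\qquad\Delta=\sum_{j<k}J_j/\lambda^j.$$
A given independent extension of length $j$ lies in $\Pi$ with probability $(p^{k+1-j}-1)/(p^{k+1}-1)=p^{-j}(1+O(1/p))$. Averaging over $\Pi$ and $X_1,\ldots,X_s$, we get from (\ref{clean})
\begin{equation}\label{aj}
\E a_j=1+O(\gamma),\qquad\E\Delta=O(k\gamma).
\end{equation}
A clean extension of length $j$ can be continued inside $\Pi$ in exactly $N-j$ ways, and any other in at most $N-j$ ways. So
\begin{equation}\label{rec}
(N-j)(I_j-J_j)\le I_{j+1}\le(N-j)I_j.
\end{equation}

Write $(x)_j=x(x-1)\cdots(x-j+1)$ and expand
$$(x/\lambda-1)^k=\sum_{j=0}^k\beta_j\,(x)_j/\lambda^j.$$
The Stirling number $S(i,j)$ of the second kind is at most $\binom ijk^{i-j}$ for $j\le i\le k$. Since $k\le\lambda$, it follows that
$$\beta_k=1,\qquad|\beta_j|\le\binom kj2^{k-j}\le(2k)^{k-j},\qquad\sum_j|\beta_j|\le3^k.$$
If $Y$ is a Poisson variable with mean $\lambda$, then $\E(Y)_j=\lambda^j$, so
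$$\sum_j\beta_j=\E(Y/\lambda-1)^k\le2(k/\lambda)^{k/2}.$$
Here we used $x^k\le(k/(et))^k(e^{tx}+e^{-tx})$ and $\E e^{\pm t(Y-\lambda)}\le e^{\lambda t^2}$ with $t=\sqrt{k/\lambda}\le1$.

Put $Z=\sum_j\beta_ja_j$. We claim that, for every $\Pi$,
\begin{equation}\label{point}
(\eps/2)^k\,a_k\,{\bf 1}\{|N-\lambda|\ge\eps\lambda\}\le Z+(30k)^k\Delta.
\end{equation}

Suppose first that $N\le10k\lambda$. By induction, (\ref{rec}) gives $0\le(N)_j-I_j\le\sum_{i<j}N^{j-i}J_i$. So $a_j$ differs from $(N)_j/\lambda^j$ by at most $(10k)^k\Delta$, and the right side of (\ref{point}) is at least $(N/\lambda-1)^k\ge0$. If $|N-\lambda|\ge\eps\lambda$, then $|N-\lambda|\ge\eps N/2$. Since $a_k\le(N/\lambda)^k$, the claim follows.

Suppose next that $N>10k\lambda$. Then (\ref{rec}) gives $a_j\le J_j/\lambda^j+a_{j+1}/(9k)$, whence $a_j\le\Delta+(9k)^{j-k}a_k$. Therefore
$$Z\ge a_k\Big(1-\sum_{i\ge1}(2/9)^i\Big)-3^k\Delta\ge a_k/2-3^k\Delta,$$
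and the claim follows again.

Given $X_1,\ldots,X_s$, the probability that $W_{n-1}$ equals a given hyperplane $\Pi$ is $I_k/T^k=a_kp^{-k}$, and in that case $N=\nu+k$. By (\ref{aj}) and (\ref{point}), the probability in the lemma is therefore at most
$$O(\gamma)+2\,\E\big[a_k;\,|N-\lambda|\ge\eps\lambda\big]\le2\Big(\frac2\eps\Big)^k\Big(2\Big(\frac k\lambda\Big)^{k/2}+O\big(k(30k)^k\gamma\big)\Big).$$
As $k\le n^{0.95}$, the error term is $\gamma e^{o(n)}\le0.9^n$.
\QED

\section{Asymptotics of the probability of singularity modulo $p$.}

\begin{thm}\label{sing}
Uniformly over odd primes $p\le2^nn^{-0.95}$,
\begin{equation}\label{s1}
\Pr(\det M_n\equiv0 \bmod p,\ \mathcal D_n\mbox{ fails})\sim1-c_p,
\end{equation}
\begin{equation}\label{s2}
\PP_n(p)\sim1-c_p+n^22^{1-n}.
\end{equation}
Uniformly over all odd primes,
\begin{equation}\label{s3}
\PP_n(p)=(1+o(1))(1-c_p)+O(2^{-n+3n^{0.9}}).
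\end{equation}
\end{thm}

\proof The event $\mathcal D_n$ is a union of $n(n-1)$ events of probability $2^{1-n}$, and any two of them occur together with probability at most $2^{3-2n}$. Hence
\begin{equation}\label{D}
\Pr(\mathcal D_n)=n(n-1)2^{1-n}+O(n^44^{-n}).
\end{equation}
As $\mathcal D_n$ forces singularity, (\ref{s1}) implies (\ref{s2}).

If $p\le p_*$, Lemma~\ref{top} gives $\PP_n(p)=1-c_p+O(n^{-3}/p)$. Since $1-c_p\ge1/p$ and $\Pr(\mathcal D_n)=o(1/p)$, all three assertions follow.

Let $p>p_*$, and denote by $\PP'$ the left side of (\ref{s1}). By (\ref{clean}), the probability that both $\I_{n-1}$ and $\mathcal D_n$ fail is at most $3n\gamma/T=o(1/T)$. On $\I_{n-1}$, let $v$ span $W_{n-1}^\perp$. The event in (\ref{s1}) then occurs exactly when $v$ has at least three nonzero coordinates and $X_n$ is one of the $\nu$ further points of $W_{n-1}$.

Let $\mathcal B$ be the event that $\I_{n-1}$ holds and $v$ is balanced. The columns in the support of $v$ form a circuit in the first $n-1$ rows. If this circuit has size $2$, which happens with probability $O(n^2/T)$, then $\rho(v)=1/2$ and $v$ is unbalanced. By Lemma~\ref{sparse} and Theorem~\ref{kernel}, the probability that it has size at least $3$ and $v$ is unbalanced is at most $0.39^n+2^nn^{-0.003n}=o(1/T)$. Thus
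\begin{equation}\label{red}
\Pr(\mathcal B)\to1,\qquad\PP'=\frac{\E[\nu;\mathcal B]+o(1)}T.
\end{equation}
On $\mathcal B$ we have $0\le\nu\le T\rho(v)\le100\cdot2^{3b}$. Together with (\ref{D}) and $1-c_p=O(1/p_*)$, this proves (\ref{s3}).

Finally, let $p_*<p\le2^nn^{-0.95}$, so that $\lambda\ge n^{0.95}/2$. Fix $0<\eps<1$ and apply Lemma~\ref{pencil} with $k=2\lceil n^{0.92}\rceil=o(\lambda)$. The event in that lemma has probability at most $\exp(-n^{0.92})$, so it contributes at most $100\cdot2^{3b}\exp(-n^{0.92})=o(1)$ to $\E[\nu;\mathcal B]$. Hence
$$(1-\eps-o(1))\lambda\le\E[\nu;\mathcal B]\le(1+\eps+o(1))\lambda.$$
Since $\eps$ is arbitrary, (\ref{red}) gives $\PP'\sim\lambda/T=1/p\sim1-c_p$.
\QED

\begin{rem}\label{rem}
{\rm Taking a prime of order $2^nn^{-0.95}$ in (\ref{s1}) gives $\PP_n=(2n(n-1)+O(n^{0.95}))2^{-n}$. A nonzero value of $\det M_n$ is at most $n^{n/2}$ in absolute value, so it has at most $\log_2n$ prime factors exceeding $2^{n/2}$. Hence
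$$\sum_{p>2^{n/2}}(\PP_n(p)-\PP_n)\le\log_2n,$$
and at most $2^nn^{-1.98}$ of these terms exceed $n^{1.99}2^{-n}$. So (\ref{s2}) holds for all primes $p>2^nn^{-0.95}$ apart from at most $2^nn^{-1.98}$ exceptions. These form a vanishing proportion of the primes in each dyadic interval of that range. We expect that there are no exceptions, but we do not prove it.}
\end{rem}

\section{Asymptotics of $\et$ for the cube modulo $p$.}

\begin{thm}\label{main}
For odd primes $p=o(2^n)$,
$$\et_n(E_n(p))\sim S_n(p)=c_p\binom{2^n-1}{n}\prod_{l=1}^n\left(1+\frac{2^n}{l\,p^{\,n+1-l}}\right)^{-1}.$$
\end{thm}

\proof The upper bound is Theorem~\ref{upper}. To keep the notation of Section~4, we prove the lower bound with $n-1$ in place of $n$. By Lemma~\ref{flag},
$$\et_{n-1}(E)=T^{n-1}\,\E\big[(f_1\cdots f_{n-1})^{-1};\I_n\big].$$
Put $F_l=f_l/(l+\lambda_l)$. In view of (\ref{Sform}), it suffices to show that
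\begin{equation}\label{goal}
\E\big[(F_1\cdots F_{n-1})^{-1};\I_n\big]\ge(1-o(1))c_p.
\end{equation}

Let $p\le p_*$. By Lemma~\ref{top}, the left side of (\ref{goal}) is at least
$$(1-o(1))\,c_p\,\E\big[(F_1\cdots F_L)^{-1}\mid\G\big].$$
For $l\le L$ we have $\G\subset\I_l$ and $l\le n-2$, so Lemma~\ref{mean} gives $\E[F_l\mid\G]\le1+O(n^{-2})$. The function $(y_1\cdots y_L)^{-1}$ is convex for positive arguments. By Jensen's inequality, the last expectation is at least $(1+O(n^{-2}))^{-n}=1-o(1)$.

Let $p>p_*$, and fix $0<\eps<1$. Since $p=o(2^n)$, we have $\lambda\to\infty$. By (\ref{s3}), (\ref{clean}) and Lemma~\ref{pencil} with $k=2$, the following hold together with probability $1-o(1)$: the event $\I_n$, the equalities $f_l=l$ for $l\le n-2$, and the inequality $\nu\le(1+\eps)\lambda$. In that case $F_1\cdots F_{n-1}\le1+\eps$. As $\eps$ is arbitrary, (\ref{goal}) follows.
\QED

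\begin{cor}\label{cor}
Let $p=p(n)$ be odd primes and let $q=q(n)\ge3$ be prime powers.
\begin{enumerate}
\item For $p\le2^nn^{-0.95}$, the relation $\PP_n(p)\sim(n-1)^22^{1-n}$ holds if and only if $pn^2/2^n\to\infty$.
\item For $p=o(2^n)$, the relation $\et_n(E_n(p))\sim\binom{2^n-1}{n}$ holds if and only if $pn/2^n\to\infty$.
\item If some sets $H_n\subset{\bf P}^n(\F_q)$ of $2^n$ points satisfy $\et_n(H_n)\sim\binom{2^n-1}{n}$, then $qn/2^n\to\infty$.
\end{enumerate}
In the two transition windows, (\ref{w1}) and (\ref{w2}) hold.
\end{cor}

\proof We have $1-c_p\ge1/p$, with asymptotic equality as $p\to\infty$. Also
$$S_n(q)\le\Big(1+\frac{2^n}{nq}\Big)^{-1}\binom{2^n-1}{n},$$
with asymptotic equality for $q\ge2^{n/2}$. All assertions now follow from Theorems \ref{upper}, \ref{sing} and \ref{main}.
\QED

\end{document}
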